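\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MP}{\mathbb{MP}}
\newcommand{\COV}{\mathcal{COV}^{\phi}}
\newcommand{\COR}{\mathcal{COR}^{\phi}}
\newcommand{\sfX}{\mathsf{X}}
\newcommand{\sfv}{\mathsf{v}}
\newcommand{\sfw}{\mathsf{w}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bI}{\mathbf{I}_p}
\newcommand{\ophi}{\overline{\phi}}
\newcommand{\Frob}[1]{\left\|#1\right\|_{\mathrm{F}}}

\newtheorem{Th}{Theorem}[section]
\newtheorem{lem}[Th]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}[Th]{Remark}

\title{Generalized Correlation Matrices and the Law of Inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Benaych-Georges and Espana that covariance and correlation matrices built from an antisymmetric kernel and independent data have affine Mar\v{c}enko-Pastur limits. Sylvester's law of inertia reduces both statements to one second moment estimate. The proof needs no truncation and no uniform control of the diagonal, and it uses four moments of the kernel instead of $2d+4$.
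\end{abstract}

\maketitle

\section{Introduction}

The correlation coefficients of Pearson and Kendall are computed in the same way: one evaluates an antisymmetric function on all pairs of observations of each variable, and takes the cosine of the angle between the two resulting vectors \cite{daniels}. Benaych-Georges and Espana \cite{BGE} allow any antisymmetric function of $d$ observations. For i.i.d.\ data in large dimension, they show that the eigenvalues of the associated covariance matrix $C$ and correlation matrix $R$ follow affine images of the law of Mar\v{c}enko and Pastur \cite{MP}. The case of Kendall's $\tau$ is due to Bandeira, Lodhia and Rigollet \cite{BLR}; see \cite{DFH} for data with ties.

The proof in \cite{BGE} has two parts. First, following \cite{BLR}, the kernel is decomposed, $C$ is expanded accordingly, and the terms are estimated one by one, which shows that $C$ is close to a shifted sample covariance matrix. Second, to reach $R=D^{-1/2}CD^{-1/2}$, the diagonal part $D$ of $C$ is compared with a scalar matrix in operator norm, by truncation and McDiarmid's inequality. Treating $R$ as a perturbation of a multiple of $C$ is also the usual method for Pearson's coefficient \cite{jiang,elkaroui}.

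Our main observation is that the second part can be avoided. By Sylvester's law of inertia,
\begin{equation}\label{eq:inertia}
\#\{\text{eigenvalues of $R$ that are}\le x\}=\#\{\text{eigenvalues of $C-xD$ that are}\le 0\}.
\end{equation}
The matrix $C-xD$ is linear in $D$ and has the same off-diagonal entries as $C$, so it is no harder to study than $C$. We also shorten the first part: we project each entry of $C$ as a whole, so that a single remainder has to be bounded.

The tools are classical. Counting eigenvalues as in \eqref{eq:inertia} is known in numerical analysis as spectrum slicing \cite{parlett}, though we know of no earlier use of it for this problem. The projection and the variance bound go back to Hoeffding \cite{hoeffding}, and the entries of Kendall's matrix are projected in this way in \cite{SB}, in the regime $p/n\to0$. From \cite{BLR,BGE} we keep the comparison matrix and the use of the Frobenius norm. Like those papers, we quote the Mar\v{c}enko-Pastur theorem for independent entries and a textbook perturbation inequality. Both are stated in the Appendix, as is Sylvester's law.

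\section{Main result}

Fix an integer $d\ge2$ and let $n\ge d$. Let $\cS$ be a measurable space and let $\phi:\cS^d\to\R$ be measurable and \emph{antisymmetric}, meaning that exchanging two arguments changes its sign. Following \cite{BGE}, for $\sfv,\sfw\in\cS^n$ we set
\[
\COV(\sfv,\sfw)=\binom nd^{-1}\sum_{1\le i_1<\cdots<i_d\le n}\phi(\sfv_{i_1},\ldots,\sfv_{i_d})\,\phi(\sfw_{i_1},\ldots,\sfw_{i_d})
\]
and, provided the denominator does not vanish,
\[
\COR(\sfv,\sfw)=\frac{\COV(\sfv,\sfw)}{\sqrt{\COV(\sfv,\sfv)\,\COV(\sfw,\sfw)}}.
\]
The laws $\MP_q^{\cdot,\cdot}$ below are recalled in Section \ref{sec:MP}.

\begin{Th}\label{th:main}
For each $n$, let $(\sfX_i(k))_{1\le i\le n,\,1\le k\le p}$ be i.i.d.\ $\cS$-valued random variables. The integer $p\ge1$, the space $\cS$, the common law and the kernel $\phi$ may all vary with $n$. Let $\cX_1,\ldots,\cX_d$ be independent with this common law, and put $\ophi(x)=\E[\phi(x,\cX_2,\ldots,\cX_d)]$. Assume that, as $n\to\infty$,
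\begin{itemize}
\item $p/n\to q\in[0,\infty)$,
\item $\E[\phi(\cX_1,\ldots,\cX_d)^4]\le m$ for a finite constant $m$,
\item $a:=d\,\E[\ophi(\cX_1)^2]\to\alpha$ and $b:=\E[\phi(\cX_1,\ldots,\cX_d)^2]\to\beta>0$.
\end{itemize}
With $\sfX(k)=(\sfX_i(k))_{1\le i\le n}$, define
\[
C=\big[\COV(\sfX(k),\sfX(l))\big]_{1\le k,l\le p},\qquad
R=\big[\COR(\sfX(k),\sfX(l))\big]_{1\le k,l\le p}.
\]
Then $R$ is well defined with probability tending to one, and the empirical spectral distributions of $C$ and $R$ converge weakly in probability to $\MP_q^{\alpha,\beta-\alpha}$ and $\MP_q^{t,1-t}$ respectively, where $t=\alpha/\beta$.
\end{Th}

\begin{rmk}
This contains \cite[Th.~2.1]{BGE}, where the moment of order $2d+4$ is assumed bounded. The cases $q=0$ (even with $p$ bounded) and $\alpha=0$ are included.
\end{rmk}

\begin{rmk}
The cutoff at $n^\kappa$, the polynomial identity, the four-term matrix decomposition, McDiarmid's inequality\footnote{The proof of \cite[Lem.~3.4]{BGE} bounds the increments of an average of $\phi^2$ by $O(n^{\kappa-1})$, whereas $|\phi|\le n^\kappa$ only gives $O(n^{2\kappa-1})$. Since $\kappa>3/8$ there, that step appears to need a further argument. Our proof does not rely on it.} and the multiplicative perturbation lemma of \cite{BGE} all disappear. In particular, we never need the $p$ diagonal entries of $C$ to be close to $\beta$ simultaneously. It is enough that they do not vanish and that one of them tends to $\beta$ in $L^2$.
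\end{rmk}

\section{Proofs}

\subsection{Notation}
For a real symmetric $p\times p$ matrix $M$, we write $\Frob{M}^2=\sum_{k,l}M_{kl}^2$, and $F_M(x)$ is the proportion of eigenvalues of $M$ that are at most $x$. If $M$ is random and $\xi$ is a real random variable, $M\Rightarrow\xi$ means that the empirical spectral distribution of $M$ converges weakly in probability to the law of $\xi$. That is, the L\'evy distance between the two tends to zero in probability, or equivalently $F_M(x)\to\p(\xi\le x)$ in probability whenever $\p(\xi=x)=0$.

Throughout, $Y$ has law $\MP_q$ and $D$ is the diagonal part of $C$. For a subset $J=\{i_1<\cdots<i_d\}$ of $\{1,\ldots,n\}$, we set
\[
\phi_J(k)=\phi(\sfX_{i_1}(k),\ldots,\sfX_{i_d}(k)),\qquad
u_i(k)=\ophi(\sfX_i(k)),\qquad
W_{kl}=\frac dn\sum_{i=1}^nu_i(k)u_i(l).
\]
Exchanging $\cX_1$ and $\cX_2$ shows that $\E[\phi(\cX_1,\ldots,\cX_d)]=0$. Hence the $u_i(k)$ are i.i.d.\ and centered, with variance $a/d$. By Jensen's inequality, $\E[u_i(k)^4]\le m$.

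\subsection{Proof of Theorem \ref{th:main}}
We use two lemmas, whose proofs follow in Sections \ref{sec:entries} and \ref{sec:W}.

\begin{lem}\label{lem:entries}
For all $k$ and all $l\ne k$,
\[
\E[(C_{kk}-b)^2]\le\frac{d^2m}{n},\qquad
\E[(W_{kk}-a)^2]\le\frac{d^2m}{n},\qquad
\E[(C_{kl}-W_{kl})^2]\le\frac{d^4m}{n^2}.
\]
\end{lem}

\begin{lem}\label{lem:W}
We have $W\Rightarrow\alpha Y$.
\end{lem}

Fix $x\in\R$ and let
\[
\Delta=(C-xD)-\big(W+(\beta-\alpha-x\beta)\bI\big).
\]
Its off-diagonal entries are $C_{kl}-W_{kl}$. Its diagonal entries are $(1-x)(C_{kk}-\beta)-(W_{kk}-\alpha)$, and they all have the same law. Since $a\to\alpha$, $b\to\beta$ and $p=O(n)$, Lemma \ref{lem:entries} gives
\[
\frac1p\,\E\Frob{\Delta}^2\le\E[\Delta_{11}^2]+\frac{d^4m\,p}{n^2}\longrightarrow0.
\]
By Lemma \ref{lem:W} and the perturbation inequality \eqref{eq:levy}, it follows that
\begin{equation}\label{eq:pencil}
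C-xD\ \Rightarrow\ \alpha Y+\beta-\alpha-x\beta\ =\ \beta\,(tY+1-t-x).
\end{equation}
Taking $x=0$ proves the statement about $C$.

Next we check that $R$ is defined. By the Cauchy-Schwarz inequality, $b^2\le m\,\p(\phi_J(k)\ne0)$. If $C_{kk}=0$, then $\phi_J(k)=0$ for each of $\lfloor n/d\rfloor$ fixed disjoint sets $J$, and these events are independent. So $D$ is singular with probability at most $p\,(1-b^2/m)^{\lfloor n/d\rfloor}$, which tends to zero because $b\to\beta>0$.

Outside this event, $R-x\bI=D^{-1/2}(C-xD)D^{-1/2}$, so Sylvester's law gives \eqref{eq:inertia}. If $\p(tY+1-t=x)=0$, then the limit in \eqref{eq:pencil} has no atom at $0$, and therefore
\[
F_R(x)=F_{C-xD}(0)\longrightarrow\p(tY+1-t\le x)\qquad\text{in probability}.
\]
This proves the statement about $R$.\qed

\subsection{Proof of Lemma \ref{lem:entries}}\label{sec:entries}
The second bound holds because $W_{kk}$ is the average of $n$ independent variables $d\,u_i(k)^2$, each of mean $a$ and variance at most $d^2m$. For the other two, we apply Lemma \ref{lem:var} to the independent observations $Z_i=(\sfX_i(1),\ldots,\sfX_i(p))$. The first bound is the case $r=1$, $y_J=\phi_J(k)^2-b$.

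For the third, let $k\ne l$ and
\[
y_J=\phi_J(k)\phi_J(l)-\sum_{j\in J}u_j(k)u_j(l).
\]
Each index belongs to a proportion $d/n$ of the sets $J$, so the average of the $y_J$ is exactly $C_{kl}-W_{kl}$.

Let $i\in J$. By antisymmetry, $\E[\phi_J(k)\mid Z_i]=\pm u_i(k)$, with the sign $+$ if $i=\min J$ and $-$ otherwise. The sign is the same for $k$ and $l$, and $\phi_J(k)$, $\phi_J(l)$ are independent given $Z_i$. Thus
\[
\E[\phi_J(k)\phi_J(l)\mid Z_i]=u_i(k)u_i(l).
\]
For $j\ne i$, the product $u_j(k)u_j(l)$ is centered and independent of $Z_i$. Hence $\E[y_J\mid Z_i]=0$ for every $i\in J$. In particular, $y_J$ is centered and orthogonal to $\sum_{j\in J}u_j(k)u_j(l)$, so that
\[
\E[y_J^2]\le\E[\phi_J(k)^2\phi_J(l)^2]=b^2\le m.
\]
Lemma \ref{lem:var} with $r=2$ now gives the third bound.\qed

\subsection{Proof of Lemma \ref{lem:W}}\label{sec:W}
Suppose that $q\alpha>0$. For large $n$, the variables $\sqrt{d/a}\,u_i(k)$ are i.i.d.\ and centered, with variance one and bounded fourth moment. Theorem \ref{th:MP} gives $W/a\Rightarrow Y$, and the claim follows since $a\to\alpha$.

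Suppose that $q\alpha=0$, so that $\alpha Y=\alpha$ almost surely. For $k\ne l$ we have $\E[W_{kl}^2]=a^2/n$. Hence, by Lemma \ref{lem:entries},
\[
\frac1p\,\E\Frob{W-\alpha\bI}^2\le\E[(W_{11}-\alpha)^2]+\frac{p\,a^2}{n}\longrightarrow q\alpha^2=0,
\]
and the claim follows from \eqref{eq:levy}.\qed

\section{Appendix}

\subsection{Mar\v{c}enko-Pastur distributions}\label{sec:MP}
We put $\MP_0=\delta_1$. For $q>0$ and $\lambda_\pm=(1\pm\sqrt q)^2$, we put
\[
\MP_q=\max(1-q^{-1},0)\,\delta_0+\frac{\sqrt{(\lambda_+-x)(x-\lambda_-)}}{2\pi qx}\,\mathbf 1_{[\lambda_-,\lambda_+]}(x)\,\mathrm dx .
\]
If $Y$ has law $\MP_q$, then $\MP_q^{c,c'}$ denotes the law of $cY+c'$.

\begin{Th}[Mar\v{c}enko-Pastur]\label{th:MP}
For each $n$, let $G$ be a $p\times n$ matrix with i.i.d.\ real entries of mean zero and variance one, whose fourth moment is bounded uniformly in $n$. If $p/n\to q\in(0,\infty)$, then $n^{-1}GG^{\mathsf T}\Rightarrow Y$.
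\end{Th}

This is a special case of \cite[Th.~3.10]{BS}. The Lindeberg condition required there holds because $\E[G_{11}^2\mathbf 1_{|G_{11}|\ge\eta\sqrt n}]\le\E[G_{11}^4]/(\eta^2n)$ for all $\eta>0$. A short proof is given in \cite{yaskov}.

\subsection{Inertia and Frobenius norm}
Let $M$ and $M'$ be real symmetric $p\times p$ matrices. Sylvester's law of inertia \cite[Th.~4.5.8]{HJ} states that, for any invertible real matrix $P$, the matrices $M$ and $PMP^{\mathsf T}$ have the same numbers of negative, zero and positive eigenvalues.

By \cite[Cor.~A.41]{BS}, the L\'evy distance $L$ satisfies
\begin{equation}\label{eq:levy}
L(F_M,F_{M'})^3\le\frac1p\Frob{M-M'}^2 .
\end{equation}
So for random matrices, $M\Rightarrow\xi$ and $p^{-1}\E\Frob{M-M'}^2\to0$ together imply $M'\Rightarrow\xi$.

\subsection{Variance of an average over subsets}
The following is Hoeffding's count of overlapping subsets \cite{hoeffding}.

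\begin{lem}\label{lem:var}
Let $Z_1,\ldots,Z_n$ be independent, write $Z_H=(Z_i)_{i\in H}$, and let $1\le r\le d\le n$. For each $d$-element subset $J$ of $\{1,\ldots,n\}$, let $y_J$ be a function of $Z_J$ such that $\E[y_J^2]\le m$ and $\E[y_J\mid Z_H]=0$ for all $H\subset J$ with $|H|<r$. Then
\[
\E\bigg[\bigg(\binom nd^{-1}\sum_Jy_J\bigg)^2\bigg]\le m\Big(\frac{d^2}{n}\Big)^r .
\]
\end{lem}

\begin{proof}
The left-hand side is the average of $\E[y_Jy_K]$ over all pairs $(J,K)$, and each term is at most $m$. Given $Z_{J\cap K}$, the variables $y_J$ and $y_K$ are independent, so the term vanishes if $|J\cap K|<r$. A set $J$ has at most $d^r$ subsets of size $r$, and each of them is contained in a proportion $\binom{n-r}{d-r}/\binom nd\le(d/n)^r$ of the sets $K$. So the proportion of nonzero terms is at most $(d^2/n)^r$.
\end{proof}

\end{document}
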